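# SHARP LIMITS OF STEPSIZE SELECTION IN A PROJECTION ALGORITHM FOR THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient algorithm of Dong and He for the split equality problem (SEP) uses no operator norms, so it can be run with an unbounded operator. We determine how far any choice of its stepsizes can take it. Let $A$ be closed and densely defined, $B$ bounded, $T$ the Hessian of $\frac12\|Ax-By\|^2$, and $(a_n)$ a nondecreasing positive sequence. Consider the consistent problems in which the starting point and the unit normals of the constraint set satisfy $\|T^nv\|=O(a_n^n)$ uniformly. Positive stepsizes giving weak convergence to a solution exist for all these problems if and only if $\sum a_n^{-\alpha}=\infty$, where $\alpha=3/4$. For stepsizes of the backtracking form $\gamma\rho^l$, the sharp exponent $\alpha=\alpha(\rho)\in(3/4,1)$ is the root of an explicit equation. The Armijo-like search itself can fail whenever $\sum a_n^{-1}<\infty$. For unconstrained problems with bounded operators of known norm, and with arbitrarily long steps allowed, the best worst-case residual after $N$ steps has exact order $N^{-1/(2\alpha)}$.

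**Key Words and Phrases:** Split equality problem, extragradient algorithm, Armijo-like search, unbounded operator, stepsize schedule, lower bound.

**2020 Mathematics Subject Classification:** 47J25, 47B25, 65K10, 90C25.

## 1. Introduction

The split equality problem (SEP) was proposed by Moudafi [13] as a model for two constrained unknowns that interact through a linear relation. It contains the split feasibility problem of Censor and Elfving [5]. Some of its motivating examples come from partial differential equations, where it is natural to allow the relation to involve an unbounded operator.

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. For linear operators $A$ from $H_1$ to $H_3$ and $B$ from $H_2$ to $H_3$, the SEP asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The alternating algorithm of [13] and the simultaneous algorithm of Byrne and Moudafi [2] require estimates of $\|A\|$ and $\|B\|$. Building on Qu and Xiu [15], Dong and He [6] avoided such estimates by using the extragradient iteration of Korpelevich [10]:

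$$\begin{cases}
u_k=P_C(x_k-\tau_kA^*(Ax_k-By_k)),\\
v_k=P_Q(y_k+\tau_kB^*(Ax_k-By_k)),\\
x_{k+1}=P_C(x_k-\tau_kA^*(Au_k-Bv_k)),\\
y_{k+1}=P_Q(y_k+\tau_kB^*(Au_k-Bv_k)).
\end{cases} \tag{1.2}$$

Put $z_k=(x_k,y_k)$, $\bar z_k=(u_k,v_k)$, $G(x,y)=Ax-By$ and $T=G^*G$. Given $\gamma>0$ and $\rho,\mu\in(0,1)$, their Armijo-like search selects the largest $\tau_k\in\{\gamma,\gamma\rho,\gamma\rho^2,\dots\}$ for which

$$\tau_k\|T(z_k-\bar z_k)\|\le\mu\|z_k-\bar z_k\|. \tag{1.3}$$

They proved weak convergence for consistent problems with bounded $A$ and $B$.

No operator norm appears in (1.2) or (1.3). This raises the question of how much unboundedness the iteration tolerates, and whether a different choice among the same numbers $\gamma\rho^l$ would tolerate more.

For linear equations with unbounded operators, Lee and Nashed [12] studied steepest descent in the graph norm. Caruso and Michelangeli [3], [4, Theorem 3.1] proved convergence of conjugate gradients for quasi-analytic data. Here a vector $v$ is quasi-analytic [14] if it satisfies Carleman's condition $\sum_n\|T^nv\|^{-1/n}=\infty$. For unconstrained biaffine games, Wu, Zheng, Cai and Luo [16] showed that power-law stepsizes give the extragradient method the rate $O(N^{-2/3+\varepsilon})$ for every $\varepsilon>0$. They also showed that $2/3$ cannot be improved when both half-steps use the same stepsize.

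In this paper we find the exact threshold for (1.2), and it is not quasi-analyticity. We take $A$ closed and densely defined, $B$ bounded and (1.1) consistent. The starting point and the unit normals of $C\times Q$ are assumed to satisfy $\|T^nv\|\le Ka_n^n$, with $(a_n)$ nondecreasing. The threshold is

$$\sum_{n\ge1}a_n^{-\alpha}=\infty. \tag{1.4}$$

If all positive stepsizes are allowed, then $\alpha=3/4$. If the stepsizes have the form $\gamma\rho^l$, then $\alpha=\alpha(\rho)$ is the unique root in $(0,1)$ of

$$\max_{t>0}\ \sum_{j\in\mathbb Z}(\rho^jt)^{-\alpha}\log\left(1-\rho^jt+\rho^{2j}t^2\right)=0. \tag{1.5}$$

As $\rho$ varies, this root takes every value in $(3/4,1)$.

If (1.4) fails, a single unconstrained problem defeats all sequences of allowed stepsizes, and hence all line searches that select from them (Theorem 3.1). If (1.4) holds, a single prescribed sequence gives weak convergence on every problem of the class, constraints included (Theorem 4.1). The search (1.3) can fail as soon as $\sum a_n^{-1}<\infty$ (Proposition 3.1). For example, let $a_n=n^s$. The search can fail for every $s>1$, whereas suitable steps $\gamma\rho^l$ exist exactly for $s\le1/\alpha(\rho)$, and suitable positive steps exist exactly for $s\le4/3$.

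The same exponent gives the optimal residual $N^{-1/(2\alpha)}$ for unconstrained problems with bounded operators, when a bound on $\|T\|$ is known and long steps are allowed (Theorem 5.1). The proof also removes the $\varepsilon$ from the rate of [16] quoted above.

Several ideas come from earlier work. The polynomial $1-t+t^2$ also governs the setting of [16], and our $3/4$ corresponds to their $2/3$. The use of power-law stepsizes for the extragradient method is theirs. The Jensen argument in Section 3 is modelled on the Szegő–Krein argument in weighted approximation (see [9]). Ordering long and short steps for stability goes back to Lebedev and Finogenov [11]. Our ordering is a rotor walk, which we analyze by the telescoping argument of Holroyd and Propp [8].

Section 2 fixes the setting and studies the exponent $\alpha$. Section 3 contains the counterexamples, Section 4 constructs the stepsizes and proves convergence, and Section 5 treats bounded operators.

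## 2. Preliminaries

Throughout, $A$ is closed and densely defined and $B$ is bounded. Then $G$ is closed and densely defined in $H=H_1\times H_2$, and $T=G^*G$ is self-adjoint and nonnegative. We put $S=C\times Q$ and assume that the solution set $\Gamma=S\cap\ker G$ is nonempty. Iteration (1.2) reads

$$\bar z_k=P_S(z_k-\tau_kTz_k),\qquad z_{k+1}=P_S(z_k-\tau_kT\bar z_k). \tag{2.1}$$

A weak cluster point is the weak limit of a subsequence. The letters $K$ and $c$ denote positive constants that may change from line to line. The following facts are standard [1].

**Lemma 2.1.**

(i) *For $z\in H$ and $z'\in S$, we have $\langle z-P_Sz,\,z'-P_Sz\rangle\le0$.*

(ii) *If nonnegative sequences satisfy $\xi_{k+1}\le\xi_k-\beta_k+e_k$ and $\sum e_k<\infty$, then $(\xi_k)$ converges and $\sum\beta_k<\infty$.*

(iii) *(Opial) If $\|z_k-z^*\|$ converges for every $z^*\in\Gamma$ and all weak cluster points of $(z_k)$ lie in $\Gamma$, then $(z_k)$ converges weakly to a point of $\Gamma$.*

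Let $a=(a_n)_{n\ge1}$ always be a nondecreasing positive sequence. For $v\in D^\infty:=\bigcap_nD(T^n)$ put

$$|v|_a=\max\Big\{\|v\|,\ \sup_{n\ge1}a_n^{-n}\|T^nv\|\Big\},$$

and put $|v|_a=\infty$ for $v\notin D^\infty$.

**Definition 2.1.** A consistent SEP with starting point $z_0$ is *of class $a$* if $|z_0|_a<\infty$ and there is a constant $K$ such that

$$|z-P_Sz|_a\le K\|z-P_Sz\|\qquad\text{for all }z\in H. \tag{2.2}$$

In this case $P_S$ maps $D^\infty$ into itself, so (2.1) is well defined. If $A$ is bounded and $a_n\to\infty$, every consistent SEP is of class $a$. For unbounded $A$, condition (2.2) holds, for example, when

$$S=\{z:(\langle z,e_1\rangle,\dots,\langle z,e_d\rangle)\in D\},$$

where $D\subset\mathbb R^d$ is closed and convex and each $|e_i|_a$ is finite. Indeed, $z-P_Sz$ then lies in the span of the $e_i$, on which all norms are equivalent.

Define

$$q(t)=1-t+t^2=\frac{1+t^3}{1+t},\qquad h(t)=\log q(t),\qquad p_k(\lambda)=\prod_{j<k}q(\tau_j\lambda).$$

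When $S=H$, we have $z_k=p_k(T)z_0$. For $t>0$, the number $h(t)$ has the sign of $\log t$, and

$$\begin{gathered}
q(t)\ge\max\{3/4,\,t\},\qquad -t\le-\log(1+t)\le h(t)\le2\log^+t,\\
h(t)\le-t/2\ \text{ if }t\le1/2,\qquad |th'(t)|+|t^2h''(t)|\le K\min\{1,t\}.
\end{gathered} \tag{2.3}$$

All our examples have the following form. Let $\sigma$ be a probability measure on $[\eta,\infty)$, where $\eta>0$. The *diagonal problem of $\sigma$* is

$$H_1=H_2=H_3=C=Q=L^2(\sigma),\qquad (Ax)(\lambda)=\sqrt{\lambda-\eta}\,x(\lambda),\qquad B=\sqrt\eta\,I.$$

The map $Jf=(\sqrt{1-\eta/\lambda}\,f,\,-\sqrt{\eta/\lambda}\,f)$ is an isometry of $L^2(\sigma)$ into $H$. Since $Jf=G^*(f/\sqrt\lambda)$, its range is orthogonal to $\Gamma=\ker G$. On the natural domains, $GJf=\sqrt\lambda f$ and $TJf=J(\lambda f)$. Hence, for $z_0=Jf\in D^\infty$,

$$z_k=J(p_kf),\qquad \|Gz_k\|^2=\int\lambda p_k^2f^2\,d\sigma\ge\eta\|z_k\|^2. \tag{2.4}$$

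**Lemma 2.2.** *In a diagonal problem, let $z_0=Jf\in D^\infty$ with $f\ne0$. If $\sum\tau_k<\infty$, then no weak cluster point of $(z_k)$ is a solution.*

*Proof.* By (2.3), $\langle z_k,z_0\rangle\ge\int\exp(-\lambda\sum_j\tau_j)f^2\,d\sigma>0$ for all $k$, whereas $z_0\perp\Gamma$. □

We turn to the exponent. For $\rho,\alpha\in(0,1)$ and $t>0$, write

$$\Phi_\rho(\alpha,t)=\sum_{j\in\mathbb Z}(\rho^jt)^{-\alpha}h(\rho^jt).$$

By (2.3), the series converges locally uniformly in all three variables. Also $\Phi_\rho(\alpha,\rho t)=\Phi_\rho(\alpha,t)$, so the maximum over $t$ is attained and is continuous in $(\rho,\alpha)$.

**Proposition 2.1.** *For $0<\rho<1$, equation (1.5) has a unique root $\alpha(\rho)\in(0,1)$, and $3/4<\alpha(\rho)<1$. This root is continuous in $\rho$. It tends to $3/4$ as $\rho\to1$ and to $1$ as $\rho\to0$.*

*Proof.* Since $h(t)\log t>0$ for $t\ne1$, the function $\Phi_\rho(\alpha,t)$ is strictly decreasing in $\alpha$. So is its maximum over $t$. This gives uniqueness, and it gives continuity once existence is known.

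Let $\alpha\to1$, with $t\in[\rho,1]$. The sum of the positive terms stays bounded. Each term with $\rho^jt\le1/2$ is at most $-\frac12(\rho^jt)^{1-\alpha}$. Hence the maximum tends to $-\infty$.

For $0<\operatorname{Re}s<1$ we have the classical formula $\int_0^\infty\log(1+t)\,t^{-s-1}dt=\pi/(s\sin\pi s)$. Since $h(t)=\log(1+t^3)-\log(1+t)$, it gives

$$M(s):=\int_0^\infty h(t)\,t^{-s-1}dt=\frac{\pi}{s\sin(\pi s/3)}-\frac{\pi}{s\sin\pi s}=\frac{2\pi\cos(2\pi s/3)}{s\sin\pi s}. \tag{2.5}$$

The only zero of $M$ in this strip is $3/4$, and $M<0$ on $(3/4,1)$.

The function $x\mapsto\Phi_\rho(\alpha,e^x)$ has period $d=\log(1/\rho)$ and Fourier coefficients $M(\alpha+2\pi\mathrm in/d)/d$. For $\alpha=3/4$ it therefore has mean zero and is not constant, so its maximum is positive. Thus the root exists and lies in $(3/4,1)$.

Finally, fix $\alpha\in(3/4,1)$. The quantity $d\,\Phi_\rho(\alpha,t)$ is a Riemann sum of mesh $d$ for $e^{-\alpha x}h(e^x)$, which is integrable and of bounded variation on $\mathbb R$. As $\rho\to1$, it tends to $M(\alpha)<0$ uniformly in $t$. As $\rho\to0$, we have $\Phi_\rho(\alpha,2)\to2^{-\alpha}\log3>0$. The two limits of $\alpha(\rho)$ follow. □

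To treat both kinds of stepsizes at once, we use $\rho=1$ as a label for the unrestricted case. From now on $\gamma>0$ and $\rho\in(0,1]$ are fixed, and

$$\Theta=\{\gamma\rho^l:l\in\mathbb Z\},\ \ \alpha=\alpha(\rho)\quad\text{if }\rho<1;\qquad\Theta=(0,\infty),\ \ \alpha=3/4\quad\text{if }\rho=1.$$

## 3. A lower bound for arbitrary stepsizes

The lower bound rests on a measure against which every allowed step has logarithmic integral zero. If $\rho=1$, let $dw=\lambda^{-7/4}d\lambda$ on $(0,\infty)$. If $\rho<1$, choose $t_*$ with $\Phi_\rho(\alpha,t_*)=0$, and let $w$ give mass $\lambda^{-\alpha}$ to each point $\lambda=t_*\rho^j/\gamma$, $j\in\mathbb Z$. By (2.5), or by the choice of $t_*$,

$$\int h(\tau\lambda)\,dw(\lambda)=0\qquad\text{for all }\tau\in\Theta. \tag{3.1}$$

For all $x>0$, with constants depending only on $\rho$, we also have

$$cx^{-\alpha}\le w([x,\infty))\le Kx^{-\alpha},\qquad\int\log^+(\lambda/x)\,dw(\lambda)\le Kx^{-\alpha}. \tag{3.2}$$

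**Lemma 3.1.** *For each $\eta>0$ there is $c>0$ such that*

$$\int_{[\eta,\infty)}h(\tau\lambda)\,dw(\lambda)\ge c\min\{\tau,1\}\qquad\textit{for all }\tau\in\Theta.$$

*Proof.* If $\tau\eta\le1$, then by (3.1) and (2.3) the integral equals

$$-\int_{(0,\eta)}h(\tau\lambda)\,dw\ge\frac\tau2\int_{(0,\eta/2)}\lambda\,dw.$$

If $\tau\eta>1$, the integrand is positive, and it is at least $\log3$ on $[2\eta,\infty)$. □

When $a_n\to\infty$, put

$$\Omega(\lambda)=\prod_{n\ge1}\max\{1,\lambda/a_n\}.$$

Then $\Omega\ge1$ and $\lambda^n/\Omega(\lambda)\le a_1\cdots a_n\le a_n^n$. So every diagonal problem with $z_0=J(1/\Omega)$ is of class $a$, and $|z_0|_a\le1$.

**Theorem 3.1.** *Suppose that $\sum a_n^{-\alpha}<\infty$. There are an SEP of class $a$, with $S=H$ and $B=I$, and a constant $c>0$ with the following property. For every sequence $(\tau_k)$ in $\Theta$, the iterates (2.1) satisfy*

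$$\|Ax_k-By_k\|\ge\|z_k\|\ge c\exp\Big(c\sum_{j<k}\min\{\tau_j,1\}\Big)\qquad\textit{for all }k, \tag{3.3}$$

*and none of their weak cluster points is a solution.*

*Proof.* Let $\sigma$ be the restriction of $w$ to $[1,\infty)$, normalized to have mass one. Take its diagonal problem with $\eta=1$ and $z_0=J(1/\Omega)$. By (3.2),

$$\int\log\Omega\,d\sigma\le K\sum_na_n^{-\alpha}<\infty.$$

Jensen's inequality and Lemma 3.1 give

$$\log\|z_k\|\ge\int\log\frac{p_k}{\Omega}\,d\sigma\ge c\sum_{j<k}\min\{\tau_j,1\}-\int\log\Omega\,d\sigma.$$

Together with (2.4), this proves (3.3). If $\sum\tau_k=\infty$, then $\|z_k\|\to\infty$ and there is no weak cluster point. Otherwise Lemma 2.2 applies. □

For comparison, the Armijo-like search fails under a weaker hypothesis.

**Proposition 3.1.** *Let $\rho,\mu\in(0,1)$, and suppose that $\sum a_n^{-1}<\infty$. There is an SEP of class $a$, with $S=H$ and $B=I$, on which the search (1.3) is well defined and produces $\sum\tau_k<\infty$. No weak cluster point of the iterates is a solution.*

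*Proof.* Put $\Lambda=2/(\rho\mu)>2$. Let $\sigma$ give mass $2^{-n-1}$ to $\Lambda^n$ for $n\ge0$, and take its diagonal problem with $\eta=1$ and $z_0=J(1/\Omega)$. Put $R_k=\|T^2z_k\|/\|Tz_k\|\in[1,\infty)$. Test (1.3) is $\tau_kR_k\le\mu$. So the search terminates, and either $\tau_k=\gamma$ or $\tau_k>2/(\Lambda R_k)$.

We first show that

$$\tau_k\le\Lambda^3\tau_j\qquad\text{for }j\le k. \tag{3.4}$$

If $\gamma R_j<\Lambda$, then $\tau_j\ge2\gamma/\Lambda^2$ and (3.4) is clear. Otherwise let $b$ be the largest power of $\Lambda$ not exceeding $R_j$, so that $\gamma b>1$. Put

$$d\sigma_i=\lambda^2p_i^2\Omega^{-2}d\sigma,\qquad D_i=\sigma_i([1,b))\Big/\int_{[b,\infty)}\lambda^2\,d\sigma_i.$$

Note that $R_i^2$ is the mean of $\lambda^2$ with respect to $\sigma_i$, and that the atoms below $b$ lie at or below $b/\Lambda$. There are two cases.

- If $R_i\ge2b/\Lambda$, then $\int_{[b,\infty)}\lambda^2d\sigma_i\ge3(b/\Lambda)^2\sigma_i([1,\infty))$, so $D_i\le\Lambda^2/(3b^2)$. Since $q(t)\le\frac43q(t')$ for $t\le t'$, we get $D_{i+1}\le\frac{16}9D_i\le\Lambda^2/b^2$.
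- If $R_i<2b/\Lambda$, then $\tau_ib>1$. Hence $q(\tau_i\lambda)\le q(\tau_i\lambda')$ for $\lambda<b\le\lambda'$, and $D_{i+1}\le D_i$.

The first case holds for $i=j$. By induction, $D_k\le\Lambda^2/b^2$, and so $R_k^{-2}\le D_k+b^{-2}\le4\Lambda^2/b^2$. As $\tau_j\le\mu/R_j<\gamma$, we obtain

$$\tau_k\le 1/R_k\le2\Lambda/b\le2\Lambda^2/R_j\le\Lambda^3\tau_j.$$

This proves (3.4).

Next, $q(t)^2=1-t^2+t^4-2t(1-t)^2$ and $\tau_kR_k<1$ imply $\|z_{k+1}\|\le\|z_k\|$. Using $q(t)\ge t$ and (3.4), we find

$$1\ge\|z_k\|\ge\tau_0\cdots\tau_{k-1}\|T^kz_0\|\ge(\tau_k/\Lambda^3)^k\|T^kz_0\|.$$

For large $k$, choose $n\ge0$ with $\Lambda^n\le a_k<\Lambda^{n+1}$. Since $\Omega(\Lambda^n)\le\Omega(a_k)=a_k^{k-1}/(a_1\cdots a_{k-1})$,

$$\|T^kz_0\|\ge2^{-(n+1)/2}\Lambda^{nk}/\Omega(\Lambda^n)\ge\Lambda^{-k}a_1\cdots a_{k-1}.$$

Thus $\tau_k\le\Lambda^4(a_1\cdots a_{k-1})^{-1/k}$. Carleman's inequality [7] states that $\sum_k(\xi_1\cdots\xi_k)^{1/k}\le e\sum_k\xi_k$ for $\xi_k\ge0$. Applied to $1,a_1^{-1},a_2^{-1},\dots$, it gives $\sum\tau_k<\infty$. Lemma 2.2 completes the proof. □

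**Remark 3.1.** Both examples also apply to the relaxed algorithm [6, Algorithm 4.1]. When $C$ and $Q$ are written as level sets of the constant function $-1$, that algorithm coincides with (1.2).

## 4. A projection algorithm with prescribed stepsizes

Each projection in (2.1) introduces a normal vector, which all later steps may amplify. We therefore have to bound the product of $q(\tau_j\lambda)$ over every interval of indices, not only over initial intervals.

If $\rho<1$, let $r=\rho$ and let $\omega$ be the unit mass at $1$. If $\rho=1$, let $r=1/2$ and let $\omega$ be the probability measure on $[1/2,1]$ with density proportional to $s^{-7/4}$. Put

$$\theta=r^\alpha\in(r,1),\qquad m=\Big\lceil\frac{2r}{\theta-r}\Big\rceil,\qquad\bar h(t)=\int h(st)\,d\omega(s).$$

Then

$$\sum_{j\in\mathbb Z}\theta^{-j}\bar h(r^jt)\le0\qquad\text{for all }t>0. \tag{4.1}$$

Indeed, the sum is $t^\alpha\Phi_\rho(\alpha,t)$ if $\rho<1$, and it is a multiple of $M(3/4)=0$ if $\rho=1$.

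**Lemma 4.1.** *There are a sequence $(s_i)_{i\ge1}$ in the support of $\omega$ and a constant $K$ such that, for every finite interval $I$ of indices and every $t>0$,*

$$\Big|\sum_{i\in I}\big(h(s_it)-\bar h(t)\big)\Big|\le K\min\{1,t\}.$$

*Proof.* If $\rho<1$, take $s_i=1$. If $\rho=1$, let $\psi:[0,1]\to[1/2,1]$ be the inverse of the distribution function of $\omega$, which is smooth. Write $\langle\!\langle x\rangle\!\rangle=\operatorname{dist}(x,\mathbb Z)$, and take $s_i=\psi(2\langle\!\langle i\sqrt2\rangle\!\rangle)$.

The continuous periodic function $x\mapsto h(t\psi(2\langle\!\langle x\rangle\!\rangle))$ has mean $\bar h(t)$. By (2.3), its derivative has variation at most $K\min\{1,t\}$ over a period. Its $n$th Fourier coefficient, $n\ne0$, is therefore at most $K\min\{1,t\}/n^2$ in modulus. Summing geometric progressions, we bound the sum in the statement by

$$K\min\{1,t\}\sum_{n\ge1}\frac1{n^2\langle\!\langle n\sqrt2\rangle\!\rangle}.$$

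Since $\langle\!\langle n\sqrt2\rangle\!\rangle\ge1/(4n)$, the numbers $\langle\!\langle n\sqrt2\rangle\!\rangle$ with $0\le n\le N$ are at least $1/(8N)$ apart. Hence $\sum_{n=1}^N1/\langle\!\langle n\sqrt2\rangle\!\rangle\le8N(1+\log N)$. Summation over dyadic ranges shows that the series converges. □

The following procedure is a deterministic substitute for lengthening a step by a geometrically distributed number of factors $1/r$.

**Algorithm 4.1.** *Given $\varepsilon\in\Theta$ and nonnegative integers $l_1,l_2,\dots$, produce the $n$th group of stepsizes, for $n=1,2,\dots$, as follows.*

1. *Output $m$ copies of $\varepsilon r^{l_n}$, and place a token at level $l_n$.*
2. *Suppose that the token is at level $j\ge0$ and that this is the $i$th visit of any token to that level. Put $\chi=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor\in\{0,1\}$.*
3. *If $\chi=1$, move the token to level $j-1$. If that level is $-1$, end the group. Otherwise return to step 2.*
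4. *If $\chi=0$, the token stops. Output $\varepsilon r^js_{i'}$, where this is the $i'$th token to stop at level $j$, and end the group.*

Each group consists of $m$ or $m+1$ numbers in $\Theta\cap(0,\varepsilon]$. A *run* is a finite list of consecutive terms of a sequence.

**Lemma 4.2.** *There is a positive integer $K_0$, depending only on $\rho$, such that the output of Algorithm 4.1 has the following properties.*

(i) *Let $\mathcal R$ be a run, and let $I$ be the set of indices of the groups entirely contained in it. For every $\lambda>0$,*

$$\sum_{\tau\in\mathcal R}h(\tau\lambda)\le K_0\log(2+\varepsilon\lambda)+\sum_{n\in I}\Big[K_0\log^+(4\varepsilon r^{l_n}\lambda)-\theta^{l_n+1}\log^+(\varepsilon\lambda)\Big]. \tag{4.2}$$

(ii) *If $l_n\to\infty$ and $\sum\theta^{l_n}=\infty$, then each interval $[\varepsilon r^{j+1},\varepsilon r^j]$, $j\ge0$, contains infinitely many terms of the output.*

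*Proof.* (i) If $\varepsilon\lambda\le1$, the left side is nonpositive and the right side is positive. So assume $\varepsilon\lambda>1$. Put $h_j=\bar h(\varepsilon r^j\lambda)$ for $j\in\mathbb Z$, and define

$$V_{-1}=0,\qquad V_j=\theta V_{j-1}+(1-\theta)h_j,\qquad\Delta_j=V_{j-1}-h_j\qquad(j\ge0).$$

We have $\Delta_0=-h_0$ and $\Delta_{j+1}=\theta\Delta_j+h_j-h_{j+1}$. By (2.3), $|h_0|\le2\log(1+\varepsilon\lambda)$ and $|h_j-h_{j+1}|\le K\min\{1,\varepsilon r^j\lambda\}$. Moreover,

$$\sum_{j\ge0}\min\{1,\varepsilon r^j\lambda\}\le K\log(2+\varepsilon\lambda). \tag{4.3}$$

It follows that $\sum_j|\Delta_j|\le K\log(2+\varepsilon\lambda)$.

Give a token the value $V_j$ when it arrives at level $j\ge-1$, and the value $h_j$ once it has stopped at level $j$. The decision at level $j$ changes its value by exactly $(\chi-\theta)\Delta_j$. The tokens with $n\in I$ make consecutive visits to each level. Over consecutive visits, the sum of $\chi-\theta$ has modulus less than one. Hence the sum of the final values of these tokens is at most $\sum_{n\in I}V_{l_n}+\sum_j|\Delta_j|$.

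Now replace each final value $h_j$ by the actual term $h(\varepsilon r^js_{i'}\lambda)$. By Lemma 4.1, applied at each level, and by (4.3), this costs at most $K\log(2+\varepsilon\lambda)$ in total. The run has at most $2m$ terms outside its complete groups, and each contributes at most $2\log(\varepsilon\lambda)$. Therefore

$$\sum_{\tau\in\mathcal R}h(\tau\lambda)\le K\log(2+\varepsilon\lambda)+\sum_{n\in I}\big[V_{l_n}+m\,h(\varepsilon r^{l_n}\lambda)\big].$$

It remains to show, for $l\ge0$ and $t=\varepsilon r^l\lambda$, that

$$V_l+m\,h(t)+\theta^{l+1}\log(\varepsilon\lambda)\le K\log^+(4t). \tag{4.4}$$

We have $V_l=(1-\theta)\theta^l\sum_{j=0}^l\theta^{-j}h_j$. By (2.3), $h_j\ge\log(\varepsilon\lambda)$ for $j<0$, and $h_j\ge-r^{j-l}t$ for $j>l$. So (4.1) gives

$$V_l\le-(1-\theta)\theta^l\Big(\sum_{j<0}+\sum_{j>l}\Big)\theta^{-j}h_j\le-\theta^{l+1}\log(\varepsilon\lambda)+\frac{r}{\theta-r}\,t.$$

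For $t\le1/2$, inequality (4.4) now follows from $h(t)\le-t/2$ and the choice of $m$. For $t>1/2$, we use instead

$$V_l\le2(1-\theta)\sum_{i\ge0}\theta^i\log^+(tr^{-i}),\qquad\theta^{l+1}\log(\varepsilon\lambda)=\theta^{l+1}\big(\log t+l\log(1/r)\big).$$

Each of the three terms on the left of (4.4) is then at most $K(1+\log^+t)$, which suffices because $4t>2$.

(ii) Let $X_j$ be the number of visits of the first $N$ tokens to level $j$. Then

$$X_j=\#\{n\le N:l_n=j\}+\lfloor\theta X_{j+1}\rfloor.$$

Iterating gives

$$X_j\ge\sum_{n\le N,\ l_n\ge j}\theta^{l_n-j}-\frac1{1-\theta},$$

which tends to infinity with $N$. Since $\theta<1$, infinitely many tokens stop at level $j$. □

**Lemma 4.3.** *Suppose that $\sum a_n^{-\alpha}=\infty$. There is a sequence $(\tau_k)$ in $\Theta\cap(0,\gamma]$, depending only on $a,\gamma,\rho$, with the following properties, where $t_k=\sum_{j<k}\tau_j$.*

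(i) *$t_k\to\infty$, and $\sum_k\tau_k^2e^{\beta t_k}<\infty$ for every $\beta>0$.*

(ii) *There is $K$ such that, for every nonnegative self-adjoint $T$ and every $v$ with $|v|_a<\infty$,*

$$\Big\|T^n\prod_{i\le j<k}q(\tau_jT)\,v\Big\|\le K|v|_a\qquad(0\le i\le k,\ \ 0\le n\le4).$$

*Proof.* If $a$ is bounded, replace $a_n$ by $a_n+n$. This preserves the hypothesis and does not increase $|v|_a$. So assume $a_n\to\infty$, and put

$$\varphi(\lambda)=\sup_{n\ge1}\,n\log^+\frac{\lambda}{2a_n}.$$

Since $e^{\varphi(\lambda)}\le1+\sum_{n\ge1}(\lambda/(2a_n))^n$, the spectral theorem gives

$$\|e^{\varphi(T)}v\|\le2|v|_a. \tag{4.5}$$

As a function of $\log\lambda$, $\varphi$ is convex and piecewise affine, with unbounded integer slopes. It vanishes for small $\lambda$. Hence $\varphi(\lambda)=\sum_n\log^+(\lambda/b_n)$ for a nondecreasing positive sequence $b_n\to\infty$. Also $\varphi(\lambda)\ge\#\{n:2ea_n\le\lambda\}$. Integrating against $\lambda^{-1-\alpha}d\lambda$, we get

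$$\alpha^{-2}\sum_n b_n^{-\alpha}\ge\alpha^{-1}\sum_n(2ea_n)^{-\alpha}=\infty.$$

Run Algorithm 4.1 with $\varepsilon=\gamma$, taking for $l_n$ the least nonnegative integer with $4\gamma r^{l_n}\le1/b_{2K_0n}$. Then $l_n\to\infty$ and $\theta^{l_n}\ge c\,b_{2K_0n}^{-\alpha}$. The monotonicity of $(b_n)$ gives both $\sum\theta^{l_n}=\infty$ and

$$K_0\sum_n\log^+(\lambda/b_{2K_0n})\le\varphi(\lambda)/2.$$

By (4.2), every run of the output satisfies

$$\prod_{\tau\in\mathcal R}q(\tau\lambda)\le(2+\gamma\lambda)^{K_0}e^{\varphi(\lambda)/2}. \tag{4.6}$$

We extract $(\tau_k)$ by reading the output in stages $d=1,2,\dots$. In stage $d$ we keep only the terms that are at most $e^{-d^2}$. The stage ends when the sum of the terms kept in it first reaches $1$, which happens by Lemma 4.2(ii). That sum is at most $2$. Hence $t_k\to\infty$, and

$$\sum_k\tau_k^2e^{\beta t_k}\le2\sum_de^{-d^2+2\beta d}<\infty.$$

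This proves (i).

Inequality (4.6) remains true for runs of $(\tau_k)$. To see this, fix $\lambda$. The terms from stages with $e^{-d^2}\lambda\le1$ form a final segment of the run and have $q(\tau\lambda)\le1$, so deleting them does not decrease the product. In the other stages, every skipped term has $q(\tau\lambda)>1$. Restoring the skipped terms between the remaining ones does not decrease the product either, and it yields a run of the original output.

By (4.6), the spectral theorem and the Cauchy–Schwarz inequality, the square of the norm in (ii) is at most

$$\|T^{2n}(2+\gamma T)^{2K_0}v\|\,\|e^{\varphi(T)}v\|.$$

By (4.5), this is at most $K|v|_a^2$. □

**Theorem 4.1.** *Suppose that $\sum a_n^{-\alpha}=\infty$, and let $(\tau_k)$ be the sequence of Lemma 4.3. For every SEP of class $a$, the iterates (2.1) converge weakly to a solution, and $\|Ax_k-By_k\|\to0$.*

*Proof.* In this proof the constants may depend on the problem and on $z_0$. Introduce the normal vectors

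$$\nu_k=z_k-\tau_kTz_k-\bar z_k,\qquad\nu_k'=z_k-\tau_kT\bar z_k-z_{k+1}.$$

Then $z_{k+1}=q(\tau_kT)z_k+\tau_kT\nu_k-\nu_k'$, and so

$$z_k=p_k(T)z_0+\sum_{i<k}\ \prod_{i<j<k}q(\tau_jT)\,(\tau_iT\nu_i-\nu_i').$$

Put $E_k=\|Tz_k\|+\|T^2z_k\|+\|T^3z_k\|$. Lemma 4.3(ii) and (2.2) give

$$E_k\le K+K\sum_{i<k}\big(\|\nu_i\|+\|\nu_i'\|\big). \tag{4.7}$$

Let $k\ge1$, so that $z_k\in S$. Then $\|\nu_k\|=\operatorname{dist}(z_k-\tau_kTz_k,S)\le\tau_kE_k$. From $\bar z_k-z_k=-\tau_kTz_k-\nu_k$ and (2.2), we obtain

$$\|T^n(\bar z_k-z_k)\|\le K\tau_kE_k\qquad(n=0,1,2). \tag{4.8}$$

In particular, $\|T\bar z_k\|+\|T^2\bar z_k\|\le KE_k$, and $\|\nu_k'\|\le\tau_k\|T\bar z_k\|\le K\tau_kE_k$. Hence $d_k:=z_{k+1}-z_k=-\tau_kT\bar z_k-\nu_k'$ satisfies

$$\|d_k\|+\|Td_k\|\le K\tau_kE_k. \tag{4.9}$$

Absorbing the term $i=0$ into the constant, (4.7) becomes $E_k\le K+K\sum_{i<k}\tau_iE_i$. The discrete Gronwall inequality gives $E_k\le Ke^{Kt_k}$. By Lemma 4.3(i),

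$$\sum_k\tau_k^2E_k^2<\infty. \tag{4.10}$$

Let $z^*\in\Gamma$. Since $Tz^*=0$,

$$\langle T\bar z_k,z_k-z^*\rangle=\|Gz_k\|^2+\langle\bar z_k-z_k,Tz_k\rangle.$$

The nonexpansiveness of $P_S$ and (4.8) therefore yield, for $k\ge1$,

$$\|z_{k+1}-z^*\|^2\le\|z_k-\tau_kT\bar z_k-z^*\|^2\le\|z_k-z^*\|^2-2\tau_k\|Gz_k\|^2+K\tau_k^2E_k^2.$$

By (4.10) and Lemma 2.1(ii), $\|z_k-z^*\|$ converges and $\sum\tau_k\|Gz_k\|^2<\infty$.

Lemma 2.1(i) with $z'=z_k$ gives $\langle T\bar z_k,d_k\rangle\le0$. Together with (4.8) and (4.9), this gives

$$\|Gz_{k+1}\|^2-\|Gz_k\|^2=2\langle T\bar z_k,d_k\rangle+2\langle T(z_k-\bar z_k),d_k\rangle+\langle Td_k,d_k\rangle\le K\tau_k^2E_k^2.$$

So $\|Gz_k\|$ converges, again by Lemma 2.1(ii). Its limit is zero, because $\sum\tau_k=\infty$.

The set $S$ and the graph of $G$ are closed and convex, hence weakly closed. Thus every weak cluster point of $(z_k)$ lies in $\Gamma$, and Lemma 2.1(iii) completes the proof. □

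Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.1.** *The following statements are equivalent.*

(i) $\sum a_n^{-\alpha}=\infty$.

(ii) *One sequence in $\Theta\cap(0,\gamma]$ makes (2.1) converge weakly to a solution for every SEP of class $a$.*

(iii) *For every SEP of class $a$, some sequence in $\Theta$ makes (2.1) have a solution among its weak cluster points.*

The stepsizes of Theorem 4.1 depend on the class $a$ and are not selected by the test (1.3). The theorem does not cover the relaxed algorithm of [6].

## 5. An optimal rate for bounded operators

We now return to the bounded operators of [6], without constraints. Recall that $\Theta$ contains arbitrarily long steps.

**Theorem 5.1.** *There are $c,K>0$, depending only on $\rho$, such that the following statements hold for every $L>0$.*

(i) *For each $N\ge1$ there is an SEP with $S=H$, $\|T\|=L$ and $\operatorname{dist}(z_0,\Gamma)=1$ on which every choice of stepsizes in $\Theta$ gives*

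$$\min_{k\le N}\|Ax_k-By_k\|\ge c\sqrt L\,N^{-1/(2\alpha)}.$$

(ii) *There is one sequence in $\Theta$, depending only on $L,\gamma,\rho$, such that for every SEP with $S=H$ and $\|T\|\le L$, every $z_0$ and every $N\ge1$,*

$$\|Ax_N-By_N\|\le K\sqrt L\,N^{-1/(2\alpha)}\operatorname{dist}(z_0,\Gamma).$$

*Proof.* (i) Put $\eta=LN^{-1/\alpha}$. Let $w'$ be the restriction of $w$ to $[\eta,L]$, plus an atom of mass $2w((L,\infty))$ at $L$. For $\lambda>L$, (2.3) gives

$$h(\tau\lambda)\le2\log^+(\tau L)+2\log(\lambda/L)\le2h(\tau L)+1+2\log(\lambda/L).$$

By Lemma 3.1 and (3.2), every $\tau\in\Theta$ satisfies

$$\int h(\tau\lambda)\,dw'\ge\int_{[\eta,\infty)}h(\tau\lambda)\,dw-KL^{-\alpha}\ge-KL^{-\alpha}.$$

The mass of $w'$ is at least $c\eta^{-\alpha}=cNL^{-\alpha}$. So its normalization $\sigma$ satisfies $\int h(\tau\lambda)\,d\sigma\ge-K/N$. Take the diagonal problem of $\sigma$ with $z_0=J1$. For $k\le N$, Jensen's inequality gives $\|z_k\|\ge e^{-K}$, and (2.4) proves (i).

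(ii) Choose $s\in\Theta$ with $r/(4L)\le s\le1/(4L)$. For $i=0,1,\dots$, run Algorithm 4.1 with $\varepsilon=sr^{-i}$ and $l_n\equiv i$. Let block $i$ consist of its first $\lceil(2K_0+1)\theta^{-i-1}\rceil$ groups, and let $(\tau_k)$ be the concatenation of the blocks.

Fix $0<\lambda\le L$, and put $\xi_i=sr^{-i}\lambda$. The terms $\log^+(4s\lambda)$ in (4.2) vanish. So the product of $q(\tau\lambda)$ over any run in block $i$ is at most $(2+\xi_i)^{K_0}$. Over the whole block, the product is at most $1$ if $\xi_i\le1$, and at most

$$(2+\xi_i)^{K_0}\xi_i^{-2K_0-1}\le3^{K_0}\xi_i^{-K_0-1}$$

if $\xi_i>1$. It can exceed $1$ only if $1<\xi_i<3$, which happens for boundedly many $i$. Hence the product over any collection of whole blocks is at most $K$.

Suppose that the first $N$ steps contain blocks $0,\dots,i$, but not all of block $i+1$. Then

$$p_N(\lambda)\le K\max\{1,\xi_i\}^{-K_0-1}(2+\xi_i/r)^{K_0}\le K/\max\{1,\xi_i\}.$$

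Also $N\le K\theta^{-i}$, so $r^i\le KN^{-1/\alpha}$. It follows that

$$p_N(\lambda)\le K,\qquad\lambda\,p_N(\lambda)\le KLN^{-1/\alpha}\qquad(0\le\lambda\le L). \tag{5.1}$$

These bounds also hold before block $0$ is complete, since then $p_N\le1$ and $N\le K$. Finally,

$$\|Gz_N\|^2\le\sup_{0\le\lambda\le L}\lambda\,p_N(\lambda)^2\,\operatorname{dist}(z_0,\Gamma)^2,$$

and (ii) follows from (5.1). □

**Remark 5.1.** Let $W\ne0$ be bounded and skew-adjoint, and consider $z_{k+1}=z_k-\beta_kW(z_k-\beta_kWz_k)$. After a translation, the extragradient method has this form for every unconstrained biaffine game with a saddle point. We have

$$(I-\beta W+\beta^2W^2)^*(I-\beta W+\beta^2W^2)=q(\beta^2W^*W).$$

Take $\beta_k=\sqrt{\tau_k}$, with $(\tau_k)$ as in Theorem 5.1(ii) for $\rho=1$ and $L=\|W\|^2$. Then (5.1) gives

$$\|Wz_N\|\le K\|W\|\,N^{-2/3}\operatorname{dist}(z_0,\ker W)\qquad\text{for all }N\ge1.$$

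So the limiting exponent $2/3$ of [16] is attained, by a schedule that does not depend on $N$.
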